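# Arbitrary Dendrograms and Invisible Fusions in Convex Clustering via Algorithmic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm of Weylandt, Nagorski and Allen approximates the convex clustering path with one ADMM step per regularization level. Their convergence theorem concerns the iterates, while their dendrogram is built from the zero pattern of an auxiliary variable. For the ℓ₂ fusion penalty, we show that in the worst case this dendrogram is unrelated to the exact one. Given any two ranked binary trees on m leaves, we construct an open set of instances with 3m+5 observations and a fission-free exact path. On m marked observations, the exact dendrogram is the first tree. The CARP dendrogram, with heights set by final fusions, is the second tree for every sufficiently small step size and initial level. The same holds, with more observations, for Gaussian nearest-neighbor weights with a suitable bandwidth and neighbor count. On another open set of weighted planar instances, the exact solution has five clusters over an arbitrarily long range of levels, while CARP reports at least n−1 at every iteration up to the end of that range. In contrast, CARP recovers the path and its velocity on every instance, and a step-dependent tolerance restores the dendrogram heights.

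*Keywords:* Convex Clustering, Algorithmic Regularization, ADMM, Dendrograms, Sweeping Process

## 1 Introduction

Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) assigns a centroid to each observation and pulls the centroids together with a fusion penalty. As the penalty grows the centroids merge, and the record of these merges is a dendrogram. Computing it requires solutions on a fine grid of regularization levels, which is expensive.

Building on Hu et al. (2016), Weylandt et al. (2020) reduce this cost by taking a single ADMM step at each level. Their Theorem 1 states that the resulting CARP path converges to the exact path in the Hausdorff metric as the grid is refined. They infer that a fine enough grid gives the exact dendrogram.

We show that the theorem cannot be improved in this direction, and that the failure is as large as it could be. On a marked set of observations, the exact tree and the CARP tree can be prescribed independently, even with the usual form of the weights. Moreover, CARP can overlook a cluster that contains all but four of the observations. Both effects occur on open sets of instances and persist as the step size vanishes.

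Section 2 fixes notation and defines the two dendrograms. Section 3 states the results, explains the mechanism and reviews related work. Section 4 discusses what remains open. The proofs are in the Supplementary Materials.

## 2 Convex Clustering and Dendrograms

### 2.1 Convex Clustering

An *instance* consists of data $X\in\mathbb R^{n\times p}$, with rows not all equal, and a connected graph on the observations with edge weights $w_e>0$. Let $(DU)_e=U_i-U_j$ for $e=(i,j)$. All norms are Euclidean. The exact path is

$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|^2+\lambda P(DU),\qquad P(V)=\sum_e w_e\|V_e\|.$$

Write $\hat V_\lambda=D\hat U_\lambda$, and let $\lambda_{\max}$ be the first level at which it vanishes. Put $B=\{Z:\|Z_e\|\le w_e\ \forall e\}$, and let $\mathcal N$ denote the normal cone. A *dual solution* is any $\hat Z\in\lambda B$ with

$$\hat U_\lambda=X-D^T\hat Z,\qquad \hat V_\lambda\in\mathcal N_{\lambda B}(\hat Z).$$

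We call $\hat Z_e$ the *force* on $e$. It equals $\lambda w_e\hat V_e/\|\hat V_e\|$ when $\hat V_e\ne0$. We use two standard facts.

* **(F1)** The solution is 1-Lipschitz in $X$, and Lipschitz in $\lambda$ with constant $\max_{z\in B}\|D^Tz\|$.
* **(F2)** The rows in a vertex set $S$ solve the problem on the induced subgraph, once the forces on the edges leaving $S$ are added to their data. These rows coincide if and only if the modified data, after centering, equal $D_S^TZ$ for some $Z$ with $\|Z_e\|\le\lambda w_e$.

The *Gaussian $K$-nearest-neighbor weights* (Chi and Lange, 2015) are $w_{ij}=\exp(-\phi\|X_i-X_j\|^2)$, on the pairs in which one point is among the $K$ nearest neighbors of the other.

### 2.2 Constructing Dendrograms from CARP Paths

Let $t=1+h>1$ and $\lambda_k=\epsilon t^{k-1}$. From $V^0=Z^0=DX$, CARP computes

$$U^k=(I+D^TD)^{-1}\big(X+D^T(V^{k-1}-Z^{k-1})\big),$$
$$V^k=\operatorname{prox}_{\lambda_kP}(DU^k+Z^{k-1}),\qquad Z^k=Z^{k-1}+DU^k-V^k,$$

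and it stops when $V^k=0$.

An edge is *fused* at iteration $k$ if $V^k_e=0$. The clusters are the connected components of the fused edges. We also consider the more forgiving *$\kappa$-test* $\|V_e^k\|\le\kappa h\lambda_kw_e$, which is the usual test when $\kappa=0$.

As in Weylandt et al., the dendrogram records final fusions: the *height* of a pair is the largest $\lambda_k$ at which it lies in different clusters, or zero if there is none. Exact clusters and heights are defined in the same way from the zero rows of $\hat V_\lambda$, using a supremum. Both height functions are ultrametrics.

A *ranked binary tree* on $m$ leaves is a chain of partitions $\pi_1,\dots,\pi_m$ that starts from singletons and merges two blocks at each step. A set of observations has this dendrogram if thresholding its heights gives this chain.

## 3 The Limits of Dendrogram Recovery by CARP

"For all small steps" means for all $(t,\epsilon)$ in a neighborhood of $(1,0)$ that may depend on the instance. No relation between $t$ and $\epsilon$ is assumed.

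**Theorem 1 (Arbitrary dendrograms).** *Let $\mathcal T$ and $\mathcal T'$ be ranked binary trees on $m\ge2$ leaves, and let $\kappa\ge0$. In each of the following classes there is a nonempty open set of instances with properties (i)–(iii).*

*(a) Instances with $3m+5$ observations in any given dimension $p\ge2$ and positive weights on all pairs.*

*(b) Data sets of a suitable size in dimension $3m+7$, with Gaussian $K$-nearest-neighbor weights for $K=3m+5$ and a suitable $\phi$.*

*(i) The exact path has no fissions, and its dendrogram on observations $1,\dots,m$ is $\mathcal T$.*

*(ii) For all small steps, the CARP dendrogram on these observations under the $\kappa$-test is $\mathcal T'$.*

*(iii) On these observations, every CARP height exceeds every exact height by a factor that may be prescribed in advance.*

One might hope to avoid the problem by recording first fusions rather than final ones. The next theorem shows that the fusions need not appear at all.

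**Theorem 2 (Invisible fusions).** *For every $n\ge8$ and $\Lambda>2$, there are a graph on $n$ vertices, an edge $e_0$, and a nonempty open set of instances on this graph with $p=2$ such that:*

*(i) the exact solution has five clusters for every $\lambda\in[2,\Lambda]$;*

*(ii) for all small steps, $V_e^k\ne0$ for every $e\ne e_0$ and every $k\ge1$ with $\lambda_k\le\Lambda$.*

Any rule that joins observations only along rows of $V$ that have vanished by level $\Lambda$ therefore finds at least $n-1$ clusters. Back-tracking that is triggered by two or more simultaneous fusions is never invoked in this range.

These failures do not come from inaccurate centroids.

**Theorem 3 (What is recovered).** *Fix an instance and $\Lambda>\lambda_{\max}$, and let the iteration continue past its stopping time. As $(t,\epsilon)\to(1,0)$:*

*(i) $\|U^{k+1}-\hat U_{\lambda_k}\|+\|V^k-\hat V_{\lambda_k}\|=O(h^{1/4})$, uniformly over $\sqrt\epsilon\le\lambda_k\le\Lambda$;*

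*(ii) the piecewise linear interpolant of the points $(\lambda_k,U^{k+1})$ converges to $\hat U$ in the Sobolev space $H^1(J)$, for every compact interval $J\subset(0,\Lambda)$;*

*(iii) if edges are declared fused when $\|V_e^k\|\le h^{1/5}$, all heights converge to the exact heights.*

Three ideas drive the constructions.

1. Inside an exact cluster, the CARP forces evolve like the stresses in a network of elastic–plastic springs. An edge has $V_e^k\neq0$ whenever its spring yields, whereas the exact cluster splits only when the network can no longer carry its load.
2. Hang a point by two nonparallel edges from the ends of a stretching elastic edge. Both hanging edges can yield indefinitely while the load remains bearable. CARP then sees the point as separate.
3. Distant observations can apply any suitable piecewise linear load to a cluster. This lets us choose when each edge stops yielding.

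### 3.1 Related Work

The closest work is Weylandt et al. (2020). Jiang and Vavasis (2020) point out that neither a fixed tolerance nor the zero pattern of $V$ certifies a clustering. For unit and multiplicative weights, they give a certificate at a fixed $\lambda$, with a tolerance that is a power of the duality gap. Theorem 3(iii) uses the same idea along a path. Chiquet et al. (2017) show that such weights produce no fissions.

For a fixed problem, ADMM identifies the active structure when its limit is nondegenerate (Liang et al., 2017). Without nondegeneracy, splitting methods may identify a larger support (Fadili et al., 2018). In our examples the misread cluster admits strictly feasible forces, and it is the movement of $\lambda$ that holds the iterates on the boundary. We know of no earlier result that prescribes the resulting tree.

Recursion (B2) below is a form of the catching-up scheme for the sweeping process of Moreau (1977), which originated in plasticity. Estimate (A4) is of the kind known for running fixed-point iterations (Dall'Anese et al., 2019). Applying the ADMM inequality to successive differences follows He and Yuan (2015). The unperturbed path in Lemma 5 is the one-dimensional unit-weight path of Hocking et al. (2011).

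## 4 Discussion

Refining the grid makes the CARP centroids accurate, but it need not correct the CARP dendrogram. No fixed multiple of the step size is a sufficient tolerance on all instances, while $h^{1/5}$ always suffices in the limit. We do not claim that this exponent is optimal.

Our instances are designed, and they do not measure how often the problem arises in real data. In Theorem 1(b), the construction chooses $K$ and $\phi$; automatic tuning rules are not covered. It remains open whether Theorem 1 holds for adaptive steps or first-fusion heights, and whether Theorem 2 holds with Gaussian weights.

# Supplementary Materials

## A Proof of Theorem 3

Write $y^k=V^k+Z^k$ and $\Delta a^k=a^k-a^{k-1}$. A sequence *converges in $H^1$* if its piecewise linear interpolant at the nodes $\lambda_k$ does. For $k\ge1$, $Z^k$ is the projection of $y^k$ onto $\lambda_kB$, so $V^k\in\mathcal N_{\lambda_kB}(Z^k)$. The updates give

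$$DU^{k+1}=V^k+\Delta y^{k+1},\qquad X-U^{k+1}=D^T(Z^k+\Delta y^{k+1}).\tag{A1}$$

Let tildes denote the difference of two solutions of (A1). Then $-\|\tilde U^{k+1}\|^2=\langle\tilde V^k+\Delta\tilde y^{k+1},\tilde Z^k+\Delta\tilde y^{k+1}\rangle$, which rearranges to

$$\|\tilde y^{k+1}\|^2+\|\Delta\tilde y^{k+1}\|^2+2\|\tilde U^{k+1}\|^2+2\langle\tilde V^k,\tilde Z^k\rangle=\|\tilde y^k\|^2.\tag{A2}$$

If $\hat y=\hat V+\hat Z$ comes from an exact solution at level $\lambda_k$, monotonicity of the normal cone yields

$$\|y^{k+1}-\hat y\|^2+\|\Delta y^{k+1}\|^2+2\|U^{k+1}-\hat U_{\lambda_k}\|^2\le\|y^k-\hat y\|^2.\tag{A3}$$

**Lemma 1.** *Theorem 3(i) holds. Moreover:*

*(a) If $1\le j\le k$ and $\lambda_k\le\sqrt\epsilon$, then $\|V^k-DX\|\le\|y^j-DX\|+o(1)$.*

*(b) Uniformly over $\lambda_k\ge\sqrt\epsilon$, $Z^k$ is within $o(1)$ of a dual solution at a level $\min(\lambda_k,\lambda_{\max})+o(1)$ not exceeding $\lambda_{\max}$.*

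*(c) CARP stops at level $\lambda_{\max}+o(1)$.*

*Proof.* Let $\hat Z_\lambda$ be the dual solution of least norm, and $\hat y_\lambda=\hat V_\lambda+\hat Z_\lambda$. This function is bounded and semialgebraic. By the monotonicity theorem (van den Dries, 1998), its coordinates are $C^1$ and monotone on the pieces of a finite partition into intervals. It therefore has finite variation. Since $\hat y_\lambda\to DX$ as $\lambda\to0$, its variation on $[0,\sqrt\epsilon]$ is $o(1)$.

By (A3), $\|y^k-\hat y_{\lambda_k}\|$ increases by at most $\|\hat y_{\lambda_{k+1}}-\hat y_{\lambda_k}\|$ in one step. This proves (a). The first iterate $y^1=DX+(I+DD^T)^{-1}DX$ does not depend on $(t,\epsilon)$, so the iterates are bounded. Summing (A3) then gives

$$\sum_{\lambda_k\le\Lambda}\big(\|\Delta y^{k+1}\|^2+\|E^{k+1}\|^2\big)=O(1),\qquad E^{k+1}=U^{k+1}-\hat U_{\lambda_k}.\tag{A4}$$

The number of levels below $\sqrt\epsilon$ is of order $\log(1/\epsilon)/h$. Hence some $k_0\ge2$ with $\lambda_{k_0}\le\sqrt\epsilon$ has $\|\Delta y^{k_0}\|^2+\|E^{k_0}\|^2=o(h)$.

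Since $\langle V^k,Z^k\rangle=\lambda_kP(V^k)$, we have $\langle\Delta V^k,\Delta Z^k\rangle=\Delta\lambda_k\,\Delta P(V^k)+Q_k$, where

$$Q_k=\big[\lambda_{k-1}P(V^k)-\langle V^k,Z^{k-1}\rangle\big]+\big[\lambda_kP(V^{k-1})-\langle V^{k-1},Z^k\rangle\big].$$

Every edge contributes a nonnegative amount to $Q_k$. Apply (A2) to the sequence and its shift, and sum by parts using $\Delta\lambda_k=h\lambda_{k-1}$. For $\lambda_\ell\le\Lambda$ this gives

$$\tfrac12\|\Delta y^{\ell+1}\|^2+\sum_{k=k_0}^{\ell}\Big(\|\Delta U^{k+1}\|^2+\tfrac12\|\Delta^2y^{k+1}\|^2+Q_k\Big)\le h\sum_{k=k_0}^\ell P(V^k)\Delta\lambda_k+o(h).\tag{A5}$$

The right side is $O(h)$. By (F1), the sum of $\|\Delta E^{k+1}\|^2$ over the same range is also $O(h)$. Now sum the inequality $\Delta\|E^k\|^2\le\|\Delta E^k\|(\|E^k\|+\|E^{k-1}\|)$ and use Cauchy–Schwarz with (A4). This gives $\|E^k\|^2=O(h^{1/2})$ for $k\ge k_0$. Also $\|\Delta y^{k+1}\|^2=O(h)$ by (A5), so (A1) proves Theorem 3(i).

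By (A1), every limit point of $(\lambda_k,Z^k)$ in this range consists of a level and a dual solution at that level. A dual solution at $\lambda_{\max}$ remains one at all larger levels. Thus (A3) keeps $y^k$ and $Z^k$ within $o(1)$ of such a solution once $\lambda_k\ge\lambda_{\max}$. This proves (b), and shows that $y^k\in\lambda_kB$, that is $V^k=0$, from level $\lambda_{\max}+o(1)$ on. An earlier stop is excluded by Theorem 3(i) and by (a), because $\|y^1-DX\|<\|DX\|$. ∎

**Lemma 2.** *Let $J\subset(0,\Lambda)$ be a compact interval. In $H^1(J)$, $U^{k+1}\to\hat U$ and $D^TZ^k\to X-\hat U$. If $\hat V_e\neq0$ throughout $J$, then also $Z_e^k\to\hat Z_e$.*

*Proof.* Let $\hat\nu_e=\hat V_e/\|\hat V_e\|$ and $\nu_e^k=V_e^k/\|V_e^k\|$, where defined. Except at finitely many levels, differentiating $\hat U=X-D^T\hat Z$ gives $\|\hat U'\|^2+\langle\hat V',\hat Z'\rangle=0$. Substitute $\hat Z_e=\lambda w_e\hat\nu_e$, multiply by $\lambda$ and integrate by parts:

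$$\int_0^\Lambda\Big(\lambda\|\hat U'\|^2+\lambda^2\sum_{e:\hat V_e\ne0}w_e\|\hat V_e\|\,\|\hat\nu_e'\|^2\Big)d\lambda=\int_0^\Lambda P(\hat V)\,d\lambda.\tag{A6}$$

Divide (A5) by $h$, with $\ell$ maximal. Its right side tends to the right side of (A6). An edge with $V_e^k,V_e^{k-1}\ne0$ contributes

$$\tfrac12w_e\big(\lambda_{k-1}\|V_e^k\|+\lambda_k\|V_e^{k-1}\|\big)\|\Delta\nu_e^k\|^2$$

to $Q_k$. So the left side contains a discrete version of each integral on the left of (A6).

Split each of these into its part on $J$ and the rest. Use uniform convergence and weak lower semicontinuity, on compact subsets of $\{\lambda>0:\hat V_e\ne0\}$ for the edge terms. The lower limit of each part is then at least its exact counterpart. These counterparts already add up to the limit of the right side. Hence each part converges, and $\sum\|\Delta^2y^{k+1}\|^2=o(h)$.

Weak convergence together with convergence of these weighted norms gives strong convergence of the derivatives of $U^{k+1}$ and $\nu_e^k$ on $J$. Also $\Delta y^{k+1}\to0$ in $H^1(J)$. The claims follow from (A1) and $Z_e^k=\lambda_kw_e\nu_e^k$. ∎

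*Proof of Theorem 3.* Only (iii) remains. By (i), every exactly fused edge passes the test when $\lambda_k\ge\sqrt\epsilon$. So no computed height exceeds the larger of $\sqrt\epsilon$ and the exact height. Conversely, suppose a pair is separated at some $\lambda>0$. At the nearest grid level, every edge with $\hat V_e(\lambda)\ne0$ eventually fails the test. The lower limit of the computed height is therefore at least $\lambda$. ∎

## B Proof of Theorem 1

### B.1 Loads That Produce a Prescribed Tree

Fix $p\ge2$, with standard basis $\mathbf e_1,\dots,\mathbf e_p$, and let $\mathcal T'=(\pi_1,\dots,\pi_m)$. Let $C=\{1,\dots,m,a,b\}$, and let $D_C$ be the difference matrix of the complete graph on $C$. We call the edges from $\{1,\dots,m\}$ to $\{a,b\}$ *ropes*.

A *load* is a centered matrix $f\in\mathbb R^{C\times p}$. It is *safe* if $f=D_C^Tz$ with all $\|z_e\|<1$. The safe loads form an open convex set of loads. The least-norm solution of $D_C^Tz=f$ has norm $\|f\|/\sqrt{m+2}\le\|f\|/2$.

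Fix $W\in(0,1/4]$. Let $f_0$ have row $W\mathbf e_1$ at $a$, row $-W\mathbf e_1$ at $b$, and zeros elsewhere. For $s=1,\dots,m$, number the blocks of $\pi_s$ by $1,2,\dots$ and put

$$u_i^{[s]}=(\kappa+2)\,j\,\mathbf e_2\quad\text{for $i$ in block $j$},\qquad u_a^{[s]}=-u_b^{[s]}=S\mathbf e_1.$$

Here $S\in(0,W/2)$ solves $2S+\sum_{i\le m}S/\|S\mathbf e_1-u_i^{[s]}\|=W$. It exists by the intermediate value theorem.

Let $z^{[s]}$ be the rowwise projection of $D_Cu^{[s]}$ onto the unit ball. Put $v^{[s]}=D_Cu^{[s]}-z^{[s]}$ and $f_s=D_C^Tz^{[s]}$. By construction:

* all rows of $f_s-f_0$ are multiples of $\mathbf e_2$;
* $z^{[s]}$ and $f_s$ are invariant under permutations within the blocks of $\pi_s$;
* $\|v_e^{[s]}\|\ge\kappa+1$ on the ropes and on the edges between blocks.

**Lemma 3.** *The load $f_s$ is safe. With unit weights, every solution of*

$$z+v=D_Cu,\qquad v\in\mathcal N_B(z),\qquad D_C^Tz=f_s\tag{B1}$$

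*has $(z,v)=(z^{[s]},v^{[s]})$.*

*Proof.* Suppose that $D_Cu$ vanishes on $(a,b)$ and is parallel to $z^{[s]}$ on each rope. Then $u_i-u_a=u_i-u_b$ is parallel to two independent vectors. Hence $u$ is constant.

If $f_s$ were not safe, a supporting hyperplane would give a nonconstant $u$ with $D_Cu\in\mathcal N_B(z^{[s]})$. As $\|z_{ab}^{[s]}\|<1$, this contradicts the previous paragraph.

For a solution of (B1), we have $\|z-z^{[s]}\|^2=-\langle v-v^{[s]},z-z^{[s]}\rangle\le0$. The first paragraph then applies to $u-u^{[s]}$. ∎

Given $L>0$, put $\Lambda_l=\exp(lL)$, $r=2m+2$ and $J=[1,\Lambda_{r+1}]$. Define the continuous *model load* $F(\lambda)$ as follows. It equals $f_0$ on $[0,\Lambda_1]$ and on $[\Lambda_r,\infty)$. It equals $f_s$ on $I_s=[\Lambda_{2s},\Lambda_{2s+1}]$. It is affine on the remaining intervals.

**Lemma 4.** *For every sufficiently large $L$ there is $\eta>0$ with the following property. Suppose that an instance contains the complete graph on $C$, with weights within $\eta$ of 1, and that:*

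*(H1) there is a nonempty set $E_0$ of other edges, each with $\hat V_e\ne0$ throughout $J$, such that deleting $E_0$ and the edges within $C$ leaves the vertices of $C$ in distinct components;*

*(H2) the load $\hat f(\lambda)=D_C^T\hat Z_C/\lambda$ is within $\eta$ of $F$, both uniformly on $J$ and in $H^1(J)$;*

*(H3) for $\Lambda_{r+1}\le\lambda\le\lambda_{\max}$, every dual solution has $\|D_C^T\hat Z_C\|\le\lambda/2$.*

*Then, for all small steps, the CARP dendrogram on $1,\dots,m$ under the $\kappa$-test is $\mathcal T'$, and its heights are at least $\Lambda_2$.*

*Proof.* On the edges within $C$, put $z^k=Z^k/\lambda_k$ and $v^k=V^k/\Delta\lambda_k$. Let $u^k$ be $U_C^k/\Delta\lambda_k$ after centering, and let $f^k=D_C^Tz^k$. Write $\dot z^k=\Delta z^k/h$ and $\dot f^k=\Delta f^k/h$. The $Z$-update becomes

$$\dot z^k+z^k+v^k=D_Cu^k,\qquad v^k\in\mathcal N_B(z^k).\tag{B2}$$

Sum the rows of $D^TZ$ over the component of $i\in C$ in (H1). The result is $(D_C^TZ_C)_i$ plus a signed sum of forces on $E_0$. Thus $\hat f$ does not depend on the choice of dual solution, and Lemma 2 gives $f^k\to\hat f$ in $H^1(J)$. By Lemma 1(c), CARP stops after $J$. Below, $c$ denotes constants independent of $L$ and $\eta$.

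*Step 1: bounds.* The convex hull of $f_0,\dots,f_m$ is a compact set of safe loads. So there is $\varrho>0$ such that, for small $\eta$ and $\lambda_k\in J$, we can write $f^k=D_C^Tz^\circ$ with $\|z_e^\circ\|\le w_e-\varrho$. By (B2),

$$\varrho\|v^k\|\le\langle v^k,z^k-z^\circ\rangle=-\langle\dot z^k+z^k,z^k-z^\circ\rangle.$$

Hence $\|u^k\|+\|v^k\|\le c(1+\|\dot z^k\|)$. Since $z^{k-1}\in B$, we have $\langle v^k,\dot z^k\rangle\ge0$, and therefore

$$\|\dot z^k\|^2+\langle z^k,\dot z^k\rangle\le\langle u^k,\dot f^k\rangle.\tag{B3}$$

Together these give $\|\dot z^k\|+\|u^k\|+\|v^k\|\le c(1+\|\dot f^k\|)$.

*Step 2: the blocks of $\pi_s$ are separated at some iteration.* Sum (B3) over $\lambda_k\in I_s$, using $2h\langle z^k,\dot z^k\rangle\ge\Delta\|z^k\|^2$:

$$h\sum\|\dot z^k\|^2\le c+c\,h\sum\big(\|\dot f^k\|+\|\dot f^k\|^2\big).$$

As $F$ is constant on $I_s$, the last term is at most 1 when $\eta$ and the steps are small. There are about $L/h$ summands. So some index $k_s$ with $\lambda_{k_s}\in I_s$ has $\|\dot z^{k_s}\|^2\le c/L$.

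At this index $(z,u,v)$ is bounded, by Step 1. As $L\to\infty$ and $\eta\to0$, with small enough steps, every limit point solves (B1). By Lemma 3 we may therefore assume

$$\|z^{k_s}-z^{[s]}\|\le\tfrac14,\qquad\|v^{k_s}-v^{[s]}\|\le\tfrac14.$$

All ropes and all edges between blocks then fail the $\kappa$-test at $k_s$. The edges of $E_0$ fail it by Theorem 3(i). By (H1), different blocks of $\pi_s$ lie in different CARP clusters.

*Step 3: the blocks stay together on the rest of $J$.* Let $\sigma$ exchange two members $i,j$ of a block of $\pi_s$. It acts on edge variables with the convention $z_{ji}=-z_{ij}$. Put $d^k=z^k-\sigma z^k$, so that $\|d^{k_s}\|\le1/2$.

Since the weights are within $\eta$ of 1, we have $\langle v^k-\sigma v^k,d^k\rangle\ge-c\eta\|v^k\|$. Subtract from (B2) its image under $\sigma$, and take the inner product with $d^k$:

$$\Delta\|d^k\|^2\le c\,h\,(1+\|\dot f^k\|)\big(\eta+\|f^k-\sigma f^k\|\big).$$

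The partitions are nested, so $\sigma F=F$ from $\Lambda_{2s}$ on. The last factor is thus at most $3\eta+o(1)$. For fixed $L$, the sum $h\sum(1+\|\dot f^k\|)$ over $J$ is bounded. For small $\eta$ we obtain $\|d^k\|\le1$ whenever $k\ge k_s$ and $\lambda_k\in J$. Since $d_{ij}^k=2z_{ij}^k$, the force on $(i,j)$ is strictly below its bound. Hence $V_{ij}^k=0$.

*Step 4: nothing separates after $J$.* By (H2), (H3) and Lemma 1(b), $\|f^k\|\le2/3$ whenever $\lambda_k\ge\Lambda_r$. The least-norm $z^\circ$ with $D_C^Tz^\circ=f^k$ then has norm at most $1/3$. The difference $\zeta^k=z^k-z^\circ$ is the projection of $z^k$ onto $\ker D_C^T$. From

$$0\le\langle v^k,\zeta^k\rangle=-\langle\dot z^k+z^k,\zeta^k\rangle$$

we get $t\|\zeta^k\|\le\|\zeta^{k-1}\|$. Thus $\|\zeta^k\|\le c\exp(-L)\le1/3$ for $\lambda_k\ge\Lambda_{r+1}$. From then on $\|z^k\|\le2/3$, and every edge within $C$ is fused.

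A pair first united in $\pi_s$ therefore has its height in $[\lambda_{k_{s-1}},\lambda_{k_s})$. Since the heights form an ultrametric, the dendrogram is $\mathcal T'$. ∎

### B.2 Stable Exact Paths

Take a ranked binary tree with heights $0<\mu_1<\dots<\mu_{N-1}$. Order its leaves so that all clusters are intervals. Let $\mu(i,j)$ be the height of a pair, and put $x_i=\sum_j\operatorname{sgn}(i-j)\mu(i,j)\,\mathbf e_2$. With unit weights on all pairs, the solution for these data is

$$\hat U_i=\sum_j\operatorname{sgn}(i-j)\big(\mu(i,j)-\lambda\big)_+\mathbf e_2,\qquad \hat Z_{ij}=\operatorname{sgn}(i-j)\min\{\lambda,\mu(i,j)\}\,\mathbf e_2.\tag{B4}$$

Indeed, for $i>j$, termwise comparison shows that $\hat U_i-\hat U_j$ is a positive multiple of $\mathbf e_2$ when $\lambda<\mu(i,j)$, and is zero otherwise. The optimality conditions follow.

**Lemma 5.** *Fix $\Lambda>\mu_{N-1}$. Let $\tilde X(\lambda)$ be $\delta$-Lipschitz on $[0,\Lambda]$, with $\|\tilde X(0)-x\|\le\delta$, and let the weights be within $\delta$ of 1. Let $\tilde U(\lambda)$ be the solution at level $\lambda$ for the data $\tilde X(\lambda)$. For small $\delta$, its clusters follow the given tree without fissions. As $\delta\to0$, $\tilde U\to\hat U$ uniformly and in $H^1[0,\Lambda]$, and the derivatives converge in $L^\infty$ away from the heights $\mu_s$.*

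*Proof.* Fix a small $\omega>0$ and consider $\lambda\in[\mu_{s-1}+\omega,\mu_s+\omega]$, starting at 0 if $s=1$. Let $\pi$ be the partition just before $\mu_s$, and let $A,A'$ be the blocks that merge at $\mu_s$.

Solve the perturbed problem under the constraint that $U$ is constant on the blocks of $\pi$. This solution is uniformly close to $\hat U$. All pairs of blocks other than $A,A'$ stay apart, so the forces between them are close to (B4). The balance equation for $A$ then shows that the total force between $A$ and $A'$ is close to its unperturbed value. Distribute it over their edges in proportion to the weights. Within blocks, (B4) has slack at least $\omega$, so a small correction there balances each individual row. The constrained solution is therefore $\tilde U$, and only $A$ and $A'$ can merge. The same argument shows that all rows coincide on $[\mu_{N-1}+\omega,\Lambda]$.

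The blocks $A,A'$ are apart for $\lambda\le\mu_s-\omega$. For $|\lambda-\mu_s|\le\omega$, constrain $A\cup A'$ to be a single block as well. Let $\Phi$ be the force that this solution requires between $A$ and $A'$. They are fused in $\tilde U$ exactly when $\|\Phi\|\le\lambda w(A,A')$, where $w(A,A')$ is the total weight between them.

The blocks of this last problem are apart. By the implicit function theorem, $\Phi$ is smooth in the level, the data and the weights. Without perturbation it is constant in $\lambda$, with norm $\mu_s|A||A'|$. For small $\delta$, the function $\|\Phi\|-\lambda w(A,A')$ is therefore strictly decreasing and changes sign once.

The same smoothness gives convergence of the derivatives away from the heights. By (F1) the derivatives are uniformly bounded, which gives convergence in $H^1$. ∎

### B.3 Proof of Theorem 1(a)

*The instance.* Extend $\mathcal T$ to a tree on $C$ by joining $a$ and then $b$. Give it heights below $1/2$, and let $x$ be the data from Section B.2. Take $\delta$ from Lemma 5 with $\Lambda=1$, and set $W=\min(1/4,\delta/2)$. Choose $L$ and $\eta$ as in Lemma 4. Give $C$ unit weights and data $\theta x$, with $\theta\in(0,1)$ small.

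Add *anchors* $l=0,\dots,r$, for a total of $3m+5$ observations. Let $\xi_l(\lambda)\mathbf e_2$ be the path (B4) for $\mu(l,l')=\Lambda_{\max(l,l')}$. The function $\xi_l-\xi_{l-1}$ is positive before $\Lambda_l$ and zero afterwards. These $r$ functions thus form a basis of the continuous piecewise linear functions on $[0,\infty)$ that have knots $\Lambda_1,\dots,\Lambda_r$ and vanish after $\Lambda_r$. Hence we can write

$$F_i(\lambda)=(f_0)_i+\sum_lg_{il}\,\xi_l(\lambda)\,\mathbf e_2\qquad(i\in C),$$

where $G=\sum_lg_{il}$ does not depend on $i$. Since $\sum_l\xi_l=0$, we may add a constant to make all $g_{il}$ positive.

For a large $R$, place anchor $l$ at $R^3\mathbf e_1+R^2\xi_l(0)\mathbf e_2$. Give pairs of anchors weight $R^2$, and set

$$w_{il}=Rg_{il}+\langle(f_0)_i,\mathbf e_1\rangle/(r+1).$$

Finally, perturb each observation and each weight arbitrarily by less than $1/R$. This defines an open set. The following estimates are uniform over it as $R\to\infty$.

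*Levels up to $\Lambda_{r+1}$.* In this part, the $O(\cdot)$ bounds hold for functions of $\lambda$ and for their derivatives. By (F1), all rows move with speed $O(R^2)$. So $C$ stays at distance of order $R^3$ from the anchors, and (H1) holds with $E_0$ the set of cross edges.

The unit vector $\nu_{il}$ from $\hat U_i$ to $\hat U_l$ has derivative $O(1/R)$, so the cross forces $\lambda w_{il}\nu_{il}$ are $O(R)$. By (F1) and (F2), the rows in $C$ are $O(R)$ as well.

By (F2), the vectors $q_l=(\hat U_l-R^3\mathbf e_1)/R^2$ solve a problem of the type in Lemma 5, with a perturbation of size $O(1/R)$. Thus $q_l\to\xi_l\mathbf e_2$. Write $\perp$ for the component orthogonal to $\mathbf e_1$. Then $\nu_{il}=\mathbf e_1+q_l^\perp/R+O(R^{-2})$, and

$$\sum_lw_{il}\nu_{il}=RG\,\mathbf e_1+F_i(\lambda)+o(1).$$

By Lemma 5, the error is small uniformly, in $H^1$, and in Lipschitz norm on $[0,1]$. After centering, the modified data of $C$ in (F2) are therefore

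$$\theta x+\lambda F(\lambda)+o(1),\tag{B5}$$

with an error that is small in the same three senses. There are three ranges of levels.

* On $[0,\theta]$, divide data and levels by $\theta$. Since $\|f_0\|=\sqrt2W<\delta$, Lemma 5 applies. So $C$ merges according to its tree, without fissions.
* On $[\theta,1]$, the load is $\theta x/\lambda+f_0+o(1)$. The first term is carried by (B4) with row norms below $1/2$, and the second with row norms below $1/4$. So $C$ stays fused.
* On $J$, the load is $F+\theta x/\lambda+o(1)$. For small $\theta$ and large $R$, it is safe with a uniform margin and satisfies (H2). Again $C$ stays fused.

The anchors also merge without fissions, by Lemma 5.

*Levels above $\Lambda_{r+1}$.* Constrain $C$ and the anchors to form two blocks. Their centroids approach each other along a fixed unit vector $\nu$ and meet at a level $\lambda_*>\Lambda_{r+1}$. Put the force $\min(\lambda,\lambda_*)w_{il}\nu$ on each cross edge.

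The resulting load on $C$ has norm at most $\sqrt2W+\theta\|x\|+O(1/R)<1/2$. The centered modified data of the anchors, divided by $\lambda R^2$, are $\xi(0)\mathbf e_2/\lambda+O(1/R)$. By (B4), they can be carried with row norms at most $\exp(-L)+O(1/R)$. So the constrained solution is exact, there are no fissions, and $\lambda_*=\lambda_{\max}$.

For $\lambda\le\lambda_{\max}$, the total cross force has norm $\lambda\sum w_{il}$. This determines every cross force in every dual solution, so (H3) holds.

Lemma 4 now gives (ii). The exact heights on $C$ are at most 1, and the CARP heights are at least $\exp(2L)$. Taking $L$ large gives (iii). ∎

### B.4 Proof of Theorem 1(b)

Let $K=3m+5$ and $p=K+2$. Let $(X^0,w^0)$ be the unperturbed instance of Section B.3, with observations renumbered $1,\dots,K$. Its data lie in the span of $\mathbf e_1,\mathbf e_2$. We replace each observation by a *body*, consisting of a *root* and a *tail*. The roots supply the weights, and the tails place the centroids. The marked observations are roots.

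*Geometry.* Put root $i$ at $o_i=\mathbf e_{i+2}$, and let $d_i=X_i^0+\gamma o_i$ with $\gamma=1/(4R)$. Choose $\beta>0$ with $K\beta\|d_i\|<1/2$ for all $i$. Define $\tau_i>0$ by $(\tau_i+\frac32\beta)\|d_i\|=\sqrt2$. Tail $i$ consists of the points

$$o_i+(\tau_i+j\beta)d_i,\qquad j=1,\dots,M.$$

Exactly one point of this tail is within distance $\sqrt2$ of its root. Points in different bodies are more than $\sqrt2$ apart unless both are roots, because

$$\|o_i+sd_i-o_j-s'd_j\|^2\ge(1+s\gamma)^2+(1+s'\gamma)^2.$$

The centroid of body $i$ is $\alpha d_i+O(1)$, where $\alpha=\beta M/2$. Fix $M>K$ so large that this centroid, divided by $\alpha$, is within $1/(2R)$ of $X_i^0$.

Move the tail points slightly, so that all distances within bodies are distinct and no three disjoint nonempty sets of points have collinear centroids. Then, for large $\phi$, move the roots by $O(1/\phi)$ so that

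$$\|o_i-o_j\|^2=2-\phi^{-1}\log w_{ij}^0.$$

This is possible because every small perturbation of the edge lengths of a regular simplex is realized by a nearby simplex. Finally, let every point move arbitrarily by less than $\phi^{-2}$. This defines an open set of data. Asymptotic notation now refers to $\phi\to\infty$.

The $K$ nearest neighbors of a root are the other roots and its first tail point. Those of a tail point lie in its own tail and include the adjacent points. So each body is connected, and bodies are joined only through their roots. The edges between roots have weights $\exp(-2\phi)(w_{ij}^0+o(1))$. Edges within bodies are heavier by diverging factors, and any two of them differ by a diverging factor.

*The bodies form without fissions.* Process the edges within bodies in order of decreasing weight, joining groups as in single linkage. Suppose that an edge of weight $\omega$ joins the groups $A$ and $A'$.

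Their union has a spanning tree with weights at least $\omega$, and all edges leaving it have weight $o(\omega)$. Its modified data in (F2) are $O(1)+\lambda\,o(\omega)$. Routing these along the tree shows that $A\cup A'$ is fused for all $\lambda\ge c_0/\omega$, with $c_0$ independent of $\phi$.

Let $\omega_-$ be the weight of the preceding join, with $\omega_-=\infty$ at the first join. On $[c_0/\omega_-,c_0/\omega]$, all current groups are fused, so we may contract them. Every edge between groups, apart from the joining edge, carries a force $o(1)$. Thus $A$ and $A'$ stay within $o(1)$ of the segment between their centroids. All other groups stay within $o(1)$ of their own centroids. By general position, only $A$ and $A'$ can meet.

In the contracted problem all speeds are $O(\omega)$. The forces from other groups on $A$ and $A'$ therefore have derivatives $o(\omega)$. So do the means $\tilde X_A,\tilde X_{A'}$ of their modified data. The two groups are fused exactly when

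$$\|\tilde X_A-\tilde X_{A'}\|\le\lambda\,w(A,A')\big(|A|^{-1}+|A'|^{-1}\big).$$

The right side grows faster than the left, so they merge once and do not separate. By induction, the bodies form without fissions and then remain fused.

*Reduction to part (a).* Divide the data by $\alpha(M+1)$, multiply the weights by $\exp(2\phi)$, and divide all levels, including $\epsilon$, by $\alpha(M+1)\exp(2\phi)$. This only rescales the exact path and the CARP iterates, and it preserves the $\kappa$-test. The bodies now form by level $o(1)$.

After that level, sum the optimality conditions over each body. This gives the optimality conditions of an instance in the open set of Section B.3, whose centroids are $M+1$ times those of the bodies and whose forces are those between the roots. Property (i) and conditions (H2) and (H3) follow. Condition (H1) holds because each tail meets the rest of the graph only at its root. Lemma 4 completes the proof. ∎

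## C Proof of Theorem 2

*The instance.* Let $m=n-6$, and choose distinct nonzero numbers $\xi_1,\dots,\xi_m$ with sum zero. Put $x_a=\mathbf e_1$, $x_b=-\mathbf e_1$ and $x_i=\xi_i\mathbf e_2$. The *inner* edges are $e_0=(a,b)$, with weight 2, and the *ropes* $(a,i)$ and $(i,b)$, with weight 1. Let $D_0$ be their difference matrix. With $s_i=(1+\xi_i^2)^{1/2}$, define

$$z^*_{ab}=(2,0),\qquad z^*_{ai}=(1,-\xi_i)/s_i,\qquad z^*_{ib}=(1,\xi_i)/s_i,\qquad f^*=D_0^Tz^*.$$

For small $\theta>0$, give the inner points the data $\theta x$. Add four anchors at $\pm\mathbf e_j/\theta$, $j=1,2$. Join each anchor to every inner point $i$ by an *outer* edge of weight $\gamma\pm\frac12\langle f_i^*-\theta x_i,\mathbf e_j\rangle$, where the constant $\gamma$ makes all weights positive. Allow arbitrary perturbations of the data and weights of size less than $\theta^2$. Constants in $O(\cdot)$ below are independent of $\theta$.

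We compare this with a *reference instance*. It has the same unperturbed anchors, zero inner data, and outer weights $\gamma\pm\frac12\langle f_i^*,\mathbf e_j\rangle$. For $\lambda\le2\Lambda$, its inner centroids stay at zero and its anchors move along the axes at constant speed. It has a dual solution $\lambda z^*$, where $z^*$ is extended by constant vectors on the outer edges. Its path $\bar y_\lambda=\bar V_\lambda+\lambda z^*$ is affine in $\lambda$, with slope $\bar y'=O(1)$.

*The exact path.* All centroids move by $O(1)$, so the outer edges point along the axes up to $O(\theta)$. By (F1) and (F2), all centroids are then within $O(\theta)$ of the reference ones. This improves the error in the directions to $O(\theta^2)$. The modified inner data are therefore

$$\theta x+\lambda(f^*-\theta x)+O(\theta^2).$$

For $\lambda\le1/2$, (F1) shows that the inner solution is $\theta(1-\lambda)x+O(\theta^2)$. So every row of $\hat V_\lambda$ is nonzero there, and $\hat y_\lambda=\bar y_\lambda+O(\theta)$.

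Next put $g_{ab}=\mathbf e_1$ and $g_{ib}=-g_{ai}=\xi_i\mathbf e_2/2$. Then $D_0^Tg=x$, and $\langle g_e,z_e^*\rangle>0$ on every inner edge. For $\lambda\in[2,\Lambda]$, the centered modified data equal

$$\lambda D_0^T\big(z^*-\theta(1-1/\lambda)g+O(\theta^2)\big).$$

For small $\theta$, each row in parentheses has norm below its weight. By (F2), the inner points form one cluster. The four anchors remain separate, which proves (i).

*A contraction.* One CARP step is $y^{k+1}=\mathcal L(y^k,Z^k)+D(I+D^TD)^{-1}X$, where

$$\mathcal L(y,Z)=Z+D(I+D^TD)^{-1}D^T(y-2Z).$$

Let $\Gamma$ be the closed cone of pairs $(y,Z)$ such that $\langle y-Z,Z\rangle\ge0$, $Z_e\perp z_e^*$ on the ropes, and $Z_e=0$ on the outer edges.

**Lemma 6.** *There is $c<1$ such that $\|\mathcal L(y,Z)\|\le c\|y\|$ on $\Gamma$.*

*Proof.* By (A2), $\|\mathcal L(y,Z)\|\le\|y\|$. By (A1) and (A2), equality forces $y=Z$ and $D^TZ=0$. Then $Z_{ai}=Z_{ib}$ is orthogonal to two independent vectors of $\mathbb R^2$, so it vanishes. The balance at $a$ gives $Z_{ab}=0$, and hence $y=0$. Since $\|Z\|\le\|y\|$ on $\Gamma$, compactness gives the claim. ∎

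*Tracking the reference path.* Define $\Pi_\lambda(y)$ row by row. On $e_0$, project onto the disc of radius $\lambda w_{e_0}$. On every other edge, take $\lambda w_ey_e/\|y_e\|$. Call an index $k$ *good* if $\|y_e^k\|>\lambda_kw_e$ for all $e\ne e_0$. This is equivalent to $V_e^k\ne0$ for those edges, and it implies $Z^k=\Pi_{\lambda_k}(y^k)$.

Put $\delta=\sqrt\theta$ and $\Psi_\lambda(d)=\Pi_\lambda(\bar y_\lambda+d)-\lambda z^*$. For $\lambda,\lambda'\in[1/4,2\Lambda]$ and $\|d\|,\|d'\|\le\delta$, we claim that

$$\Psi_\lambda(0)=O(\theta),\qquad\Psi_\lambda(d)-\Psi_{\lambda'}(d)=O(\delta|\lambda-\lambda'|),$$
$$\Psi_\lambda(d)-\Psi_\lambda(d')=\tilde Z+O(\delta\|d-d'\|)\quad\text{for some }(d-d',\tilde Z)\in\Gamma.\tag{C1}$$

There are three kinds of edges to check.

* On a rope, $\Psi$ is smooth in $(\lambda,d,w)$ and vanishes at $d=0$ for the reference weight. Its derivative in $d$ there is the orthogonal projection onto $(z_e^*)^\perp$.
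* On an outer edge, $\bar y_e$ has fixed direction and length of order $1/\theta$. So $\Psi$ and its derivatives in $\lambda$ and $d$ are $O(\theta)$.
* On $e_0$, we have $\Psi_\lambda(d)=\lambda\psi(d/\lambda)$, where $\psi$ is firmly nonexpansive and $\psi(0)=O(\theta^2)$.

Each case gives (C1).

Let $d^k=y^k-\bar y_{\lambda_k}$. At a good index,

$$d^{k+1}=\mathcal L\big(d^k,\Psi_{\lambda_k}(d^k)\big)+b_0-\Delta\lambda_{k+1}\,\bar y',$$

where $b_0=O(\theta)$ does not depend on $k$. Suppose that $k-1$ and $k$ are good and that $\|d^{k-1}\|,\|d^k\|\le\delta$. By (C1) and Lemma 6, there is a fixed $c'<1$ such that, for small $\theta$,

$$\|d^{k+1}\|\le c'\|d^k\|+O(\theta+h),\qquad\|\Delta d^{k+1}\|\le c'\|\Delta d^k\|+O(\delta h+h^2).\tag{C2}$$

By Theorem 3(i), all indices with $\lambda_k\in[1/4,1/2]$ are good and have $\|d^k\|\le\delta$. Their number is of order $1/h$. At the end of this range, (C2) therefore gives

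$$\|d^k\|\le\delta,\qquad\|\Delta d^k\|\le c_1\delta h.\tag{C3}$$

Here $c_1$ is independent of $\theta$, and is large enough that (C2) preserves (C3) for small $\theta$ and $h$.

*The ropes never fuse.* Suppose that the indices from level $1/4$ up to $k$ are good, that (C3) holds, and that $\lambda_{k+1}\le\Lambda$. Then (C3) holds at $k+1$. By (C1), the matrix $Z'=\Pi_{\lambda_{k+1}}(y^{k+1})$ satisfies

$$Z'-Z^k=\Delta\lambda_{k+1}\big(z^*+O(\delta)\big).$$

On a rope, write $y_e^{k+1}=Z_e'+\alpha_e\nu_e$, where $\alpha_e\in\mathbb R$ and $\nu_e=y_e^{k+1}/\|y_e^{k+1}\|=z_e^*+O(\delta)$. The rows of $y^{k+1}-Z^k=DU^{k+1}$ sum to zero around the triangle $a,i,b$. Hence

$$\alpha_{ai}\nu_{ai}+\alpha_{ib}\nu_{ib}=V_{ab}^{k+1}+\Delta\lambda_{k+1}\big((2-2/s_i)\mathbf e_1+O(\delta)\big).$$

The vector $V_{ab}^{k+1}$ is a nonnegative multiple of $Z'_{ab}=\lambda_{k+1}(2\mathbf e_1+O(\delta))$, and $s_i>1$. So the right side is a positive multiple of $\mathbf e_1+O(\delta)$. The vector $\mathbf e_1$ lies in the interior of the cone spanned by $z_{ai}^*$ and $z_{ib}^*$. For small $\theta$, it follows that $\alpha_{ai},\alpha_{ib}>0$.

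The outer rows of $y^{k+1}$ have length of order $1/\theta$, so $k+1$ is good. By induction, all indices with $1/4\le\lambda_k\le\Lambda$ are good.

*The first iterations.* Theorem 3(i) covers $\sqrt\epsilon\le\lambda_k\le1/4$. For fixed $k$, as $(t,\epsilon)\to(1,0)$, $y^k$ tends to

$$y_0^k=DX+(DD^T)^{k-1}(I+DD^T)^{-k}DX.$$

The map $DX\mapsto y_0^k$ is invertible on the range of $D$. So each row of $y_0^k$ is a nonzero linear function of $X$. Choose $X$ in our open set at which none of these countably many rows vanishes.

Since $y_0^k\to DX$, some $j$ has $\|y_0^j-DX\|<\frac12\min_e\|(DX)_e\|$. This inequality, and the nonvanishing of the rows of $y_0^1,\dots,y_0^j$, persist on a smaller open set. On that set, the indices $k\le j$ are good for all small steps. The remaining indices with $\lambda_k\le\sqrt\epsilon$ are good by Lemma 1(a). This proves (ii). ∎
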